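# Learning Interacting Patch Manifolds with Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples flow matching needs when the data consist of $L$ interacting patches, each on an unknown set of dimension $d$. The intrinsic dimension can then be $dL$, so guarantees based on the manifold hypothesis require exponentially many samples in $L$. For Markov random fields of bounded degree, with sufficiently smooth interactions of any strength, we prove that
$$(L/\epsilon^2+\epsilon^{-d})^{1+o(1)}$$
samples suffice for per-patch Wasserstein error $\epsilon$, and we prove a matching lower bound. The cost of learning one patch and the cost of having many patches therefore add. The estimator is one softmax attention head, trained with a time-weighted flow matching loss and sampled by its ODE. The guarantee is statistical: the head has polynomially many parameters but exponentially many memory slots.

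## 1. Introduction

We ask whether the statistical rate of flow matching (Lipman et al., 2023) can be governed by the dimension of a single patch. Transformers read images, audio and video as sequences of patches. Even if each patch has few degrees of freedom, the intrinsic dimension of the sequence grows with its length. Replacing ambient by intrinsic dimension therefore leaves a curse of dimensionality in place.

The question comes from Pi et al. (2026). They study data on a linear subspace of dimension $d_0$, reshape it into $L$ patches of dimension $d$ with $dL=d_0+1$, and obtain the Wasserstein rate $n^{-1/(32d+30)}$. This exponent involves only the patch dimension. However, their bound concerns the noisy law at a clipped time and carries a factor of at least $(\log n)^{d_0/2}$. It becomes informative only when $n$ is exponential in $L$. For the clean target, Hölder smoothness alone cannot avoid this cost (Niles-Weed & Berthet, 2022).

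We prove a patch-dimension rate for the clean target when each patch interacts directly with a bounded number of others. The patch laws may be singular, the interaction graph is unknown, and the interactions may be strong enough to create long-range order. One might expect to need $L\epsilon^{-d}$ samples, since there are $L$ nonparametric problems and small local errors can change the global phase. We show that the correct answer is a sum.

**Contributions.** We prove three results.

- **Coarse/Fine Velocity Decomposition.** At high noise, a vocabulary of $n^{o(1)}$ tokens per patch reproduces the noisy density to accuracy $O(1/n)$, even for merely Lipschitz interactions (Theorem 3.1). At low noise, the velocity is local at every interaction strength (Theorem 3.2).
- **Patch-Dimension Statistical Guarantees.** Empirical risk minimization followed by ODE sampling has error $n^{o(1)}(\sqrt{L/n}+n^{-1/d})$ for smooth interactions. For rough interactions only the second exponent changes (Theorems 4.1 to 4.3).
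- **Minimax Optimality.** Both terms are necessary for every estimator (Theorem 4.4).

**Organization.** Section 2 defines the data model and the network. Section 3 describes the two noise regimes, Section 4 states the rates, and Section 5 discusses limitations. The supplement contains all proofs.

### 1.1. Related Work

**Generative Modeling on Manifolds.** Intrinsic-dimension rates are known for diffusion models (Chen et al., 2023; Tang & Yang, 2024; Azangulov et al., 2024) and for flow matching (Kumar et al., 2026; Chakraborty et al., 2026). In our setting their exponents involve $dL$. The idea of measuring complexity separately at each noise level appears in Oko et al. (2023).

**Learning Markov Random Fields.** Vandermeulen et al. (2025), Kwon et al. (2025) and Fan et al. (2025) obtain exponents that depend on the clique size, the latter two for diffusion models. These are the closest results. They assume a Lebesgue density and treat the total dimension as a constant. Gottwald et al. (2025) allow growing dimension under log-concavity, and Mei & Wu (2023) do so when variational inference is accurate. Kumar & Deb (2026) and Wu & Cai (2026) treat discrete diffusion on finite alphabets. Devroye et al. (2020) find the total variation rates for Gaussian and Ising graphical models.

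**Locality and Attention.** Adding noise to a Gibbs field can preserve locality for short times and destroy it later (Külske & Redig, 2006). Hu et al. (2025) study such transitions in diffusion models. Kamb & Ganguli (2025) describe generated images as mosaics of patches. Our network is a structured attention layer in the sense of Kim et al. (2017).

**Our Contribution.** To our knowledge, this is the first Wasserstein rate for nonparametric Markov random fields that is sharp, up to $n^{o(1)}$, in both $n$ and $L$ without a mixing assumption. We borrow moment matching from Ghosal & van der Vaart (2001), a coupling from Dobrushin (1970), and an identity from Verdú (2010). The lower bound uses expander codes (Sipser & Spielman, 1996), whose low-energy states are known to cluster (Mézard & Montanari, 2009).

## 2. Background

A data point is $x=(x_1,\dots,x_L)\in\mathbb B^L$, where $\mathbb B$ is the unit ball of $\mathbb R^p$. We measure error by the Wasserstein distance $\overline W_1$ for the per-patch cost
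$$\mathsf c(x,x')=\frac1L\sum_{i=1}^L|x_i-x_i'|.$$
We write $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$, so that $\mathrm{TV}\le\sqrt2H$. The average over the $n$ i.i.d. training points is $\mathbb P_n$, and $\ell=\log n$.

Constants $c,C$ depend only on the parameters $(p,d,r,\Delta,A,B,\beta)$ below, and never on $L$ or $n$. The symbol $n^{o(1)}$ denotes a factor that is at most $C_\eta n^\eta$ for every $\eta>0$. A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$.

### 2.1. Flow Matching Framework

Let $V\sim Q$ take values in $\mathbb B^L$, and let $Z$ and $X_0$ be standard Gaussian vectors independent of $V$. We write $Q^\sigma$ for the law of $V+\sigma Z$ and for its density. The denoiser is
$$m_Q(y,\sigma)=\mathbb E[V\mid V+\sigma Z=y],$$
and $m_{Q,i}$ is its $i$-th patch. The path $X_t=tV+(1-t)X_0$ has law $Q_t$ and velocity
$$u_Q(x,t)=\frac{m_Q(x/t,\sigma(t))-x}{1-t},\qquad \sigma(t)=\frac{1-t}{t}.\tag{1}$$
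Started from Gaussian noise, the ODE $\dot x=u_Q(x,t)$ has law $Q_t$ at time $t$ (Lipman et al., 2023). The expected length of its trajectories is at most $\mathbb E|V-X_0|$. They therefore converge almost surely as $t\to1$, and the limit has law $Q$.

### 2.2. Patch Manifold Assumption

Fix integers $3\le d\le p$ and $r,\Delta\ge2$, and reals $A,B,\beta\ge1$. A subset of $\mathbb B$ is a *$d$-set* if it can be covered by $A\delta^{-d}$ balls of radius $\delta$, for every $\delta\in(0,1]$.

An *interaction system* is a family of functions $\phi_e:(\mathbb R^p)^e\to\mathbb R$, indexed by subsets $e\subset[L]$ called factors. We require that $2\le|e|\le r$, that each site lies in at most $\Delta$ factors, and that each $\phi_e$ has $\beta$-Hölder norm at most $B$. Here the Hölder norm bounds all derivatives up to order $\lceil\beta\rceil-1$, and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorms of the highest ones. Two sites are neighbors if they share a factor.

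**Assumption 2.1** (Interacting Patch Manifolds). *There are probability measures $\nu_i$ supported on $d$-sets and an interaction system such that*
$$P(dx)\propto\exp\Big(\sum_e\phi_e(x_e)\Big)\prod_{i=1}^L\nu_i(dx_i).$$

The measures, their supports, the factors and the interactions are all unknown. The strength $B$ need not be small.

### 2.3. Attention Networks

**Definition 2.1** (Token Field). *A token field consists of an interaction system and a finite vocabulary at each site. A token $z_i$ has a value $v(z_i)\in\mathbb B$, a feature $\kappa(z_i)\in\mathbb B$ and a weight $\nu_i(z_i)>0$. A mosaic $z=(z_1,\dots,z_L)$ has weight*
$$W(z)=\exp\Big(\sum_e\phi_e(\kappa(z_e))\Big)\prod_i\nu_i(z_i).$$
*We write $Q$ both for the field and for the law of $V=v(z)$ when $z$ is drawn proportionally to $W$.*

The denoiser of a token field is a single softmax head whose memory slots are the mosaics:
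$$m_Q(x/t,\sigma(t))=\sum_z v(z)\,\mathrm{Softmax}_z\left[\frac{t\langle x,v(z)\rangle-t^2|v(z)|^2/2}{(1-t)^2}+\log W(z)\right].$$

**Definition 2.2** (Network Class). *Fix a $1/n$-net $\Gamma$ and a $1/\ell$-net $\Gamma'$ of $\mathbb B$, of sizes at most $(3n)^p$ and $(3\ell)^p$. The class $\Theta$ consists of the token fields with any interaction system and two kinds of tokens at each site.*

- *There are at most $An^d$ trainable tokens. They have $\kappa=v$, their values form a $d$-set, and their weights sum to one.*
- *There is one fixed background token for each value in $\Gamma$. Its weight is $1/(n|\Gamma|)$ and its feature is a fixed nearest point of $\Gamma'$.*

## 3. Velocity Decomposition

We split the flow at the noise level $\sigma_\star$, and we train down to the noise level $\varepsilon_n$, where
$$\sigma_\star=\ell^{-2},\qquad \varepsilon_n=\max\big\{n^{-1/d},\ n^{-\beta/(2\beta+2rd)}\big\}.$$
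In all upper bounds we assume that $n$ exceeds a constant and that $L\le n$. For $L>n$ the final rate is trivial.

### 3.1. High Noise: A Small Vocabulary

**Theorem 3.1** (Vocabulary Compression). *Let $Q$ be a token field, $\sigma\in(0,1]$, $\delta\in(0,1/100)$, and let $k\ge1$ be an integer. One can reweight the tokens, keeping at most*
$$M=C_k\big(\sigma^{-2}+\log(1/\delta)\big)^{C_k}\,\delta^{-2rp/k}$$
*of them at each site, so that the resulting field $\widetilde Q$ satisfies*
$$|\log Q^\sigma(y)-\log\widetilde Q^\sigma(y)|\le14L\delta\qquad\text{for all }y\in(2\mathbb B)^L.$$

*Proof Sketch.* Influence from graph distance $k$ passes through $k$ layers of interactions. Each layer is a low-rank matrix plus a small error. Across layers the errors multiply, while the ranks add up to logarithmic factors. A site therefore matters only through a few moments, which a few tokens can match. See Section A. □

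**Remark 3.1.** *Rounding tokens to a grid costs a fixed power of $1/\delta$. Here $k$ is arbitrary, so the power is as small as we like. This is why $L$ will multiply only a nearly parametric term.*

### 3.2. Low Noise: Locality at Every Interaction Strength

Call $y$ *regular* at level $\sigma$ if $\mathrm{dist}(y_j,\mathbb B)\le\sigma\ell$ for all $j$. For any $x\in\mathbb B^L$, the point $x+\sigma Z$ is regular except with negligible probability.

Put $R=\lceil4\ell/\log\ell\rceil$. The graph ball of radius $R$ around a site $i$ has $n^{o(1)}$ sites. Let $Q^{[i]}$ be obtained from $Q$ by deleting all factors not contained in this ball.

**Theorem 3.2** (Locality). *Let $Q\in\Theta$, $\sigma\in[\varepsilon_n,\sigma_\star]$ and $\rho=3\sigma\ell$, and let $y$ be regular. Under the posterior of $Q$ given $V+\sigma Z=y$, the following hold for every $i$.*

(a) *The probability that $\max_j|V_j-y_j|>\rho$ is negligible. In particular, $|m_{Q,i}-y_i|\le2\rho$.*

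(b) *$|m_{Q,i}-m_{Q^{[i]},i}|\le\rho/n$.*

(c) *If $f$ is 1-Lipschitz for $\mathsf c$, then $|\mathrm{Cov}(f(V),V_i)|\le5\rho^2/L$.*

*Proof.* See Section B. □

## 4. Main Theoretical Results (Patch Dimension Analysis)

Let $t_\star=1/(1+\sigma_\star)$, $T=1/(1+\varepsilon_n)$ and $\lambda=1/(n\varepsilon_n^2)\le1$. We train with the loss
$$\widehat{\mathcal L}(Q)=\mathbb P_n\int_0^Tw(t)\,\mathbb E_{X_0}\big|u_Q(tx+(1-t)X_0,t)-(x-X_0)\big|^2dt,$$
where $w(t)=t/(1-t)$ for $t\le t_\star$ and $w(t)=\lambda(1-t)/t$ for $t>t_\star$. Let $\widehat Q\in\Theta$ be a measurable choice that minimizes this loss to within $1/n$.

**Proof Strategy and Role of the Decomposition.** High noise levels decide the global phase, so we learn them in total variation. Theorem 3.1 makes this cost $\sqrt{L/n}$. Low noise levels carry the nonparametric detail. Theorem 3.2 lets us learn them patch by patch, and shows that only the average error per patch matters.

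### 4.1. Velocity Approximation under Assumption 2.1

**Theorem 4.1** (Velocity Approximation). *Under Assumption 2.1, there is $Q^\circ\in\Theta$, with the same factors as $P$, such that*
$$\int_0^T\frac{t}{1-t}\,\mathbb E_{P_t}|u_{Q^\circ}-u_P|^2\,dt\le\frac{CL}{n}.$$

*Proof.* See Section C. □

### 4.2. Velocity Estimation under Assumption 2.1

**Definition 4.1** (Per-Patch Risk). *The low-noise risk of $Q$ is*
$$\mathcal R(Q)=\frac1L\int_{t_\star}^T\frac{1-t}{t}\,\mathbb E_{P_t}|u_Q-u_P|^2dt=\frac1L\int_{\varepsilon_n}^{\sigma_\star}\mathbb E_{P^\sigma}|m_Q-m_P|^2\,\frac{d\sigma}{\sigma}.$$

**Theorem 4.2** (Velocity Estimation). *Under Assumption 2.1,*
$$\mathbb E\,H^2(\widehat Q^{\sigma_\star},P^{\sigma_\star})\le n^{o(1)}\frac Ln,\qquad \mathbb E\,\mathcal R(\widehat Q)\le n^{o(1)}\varepsilon_n^2.$$

*Proof.* See Section D. □

### 4.3. Distribution Estimation under Assumption 2.1

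**Theorem 4.3** (Distribution Estimation). *Let $\widehat P_t$ be the law at time $t$ of the ODE with velocity $u_{\widehat Q}$, started from Gaussian noise. Under Assumption 2.1,*
$$\mathbb E\,\overline W_1(\widehat P_1,P)\le n^{o(1)}\Big(\sqrt{L/n}+\varepsilon_n\Big).$$
*At every clipped time $t\le t_\star$, we also have $\mathbb E\,\mathrm{TV}(\widehat P_t,P_t)\le n^{o(1)}\sqrt{L/n}$.*

*Proof.* See Section E. □

**Remark 4.1** (The Costs Add). *For every $\beta\ge1$, error $\epsilon$ is reached with*
$$n=\big(L\epsilon^{-2}+\epsilon^{-d}+\epsilon^{-2-2rd/\beta}\big)^{1+o(1)}.$$
*If $\beta\ge2rd/(d-2)$, then $\varepsilon_n=n^{-1/d}$ and the last term can be dropped. The nonparametric cost is then that of a single patch.*

**Remark 4.2** (Clipped Time). *Since $t_\star\to1$, the second bound covers any fixed clipping time. There the exponent of $n$ is $1/2$, compared with $1/(32d+30)$ in Pi et al. (2026). The settings differ: they use $W_2$, and they allow sub-Gaussian tails and unrestricted dependence, but require a linear subspace and a smooth density.*

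### 4.4. Minimax Optimality

**Theorem 4.4** (Lower Bound). *Suppose $A$, $B$ and $\Delta$ exceed constants depending only on $(p,d,\beta)$. For all $n,L\ge1$,*
$$\inf_{\widehat P}\ \sup_P\ \mathbb E\,\overline W_1(\widehat P,P)\ge c\min\Big\{1,\ \sqrt{L/n}+n^{-1/d}\Big\},$$
*where $\widehat P$ ranges over all estimators and $P$ over Assumption 2.1. Pairwise interactions suffice.*

*Proof.* See Section F. □

**Remark 4.3.** *For independent patches, the product of the empirical marginals has error $O(n^{-1/d})$ for every $L$. Product constructions therefore cannot produce the term $\sqrt{L/n}$. We use a field that splits into well-separated clusters, so that moving mass between clusters changes a constant fraction of all patches.*

## 5. Conclusion and Discussion

For smoothly interacting patches, the minimax sample complexity is $L/\epsilon^2+\epsilon^{-d}$ up to subpolynomial factors, and flow matching attains it. The two terms belong to different parts of the flow. The early part is global but nearly parametric, and the late part is nonparametric but local.

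**Limitations.** Our network differs from the self-attention class of Pi et al. (2026). It is specified by $L\cdot\mathrm{poly}(n)$ numbers, but evaluating it is marginal inference in a discrete graphical model, which is intractable in the worst case. The proofs apply to any subclass of $\Theta$ that contains $Q^\circ$. For chains and trees one may therefore restrict to tree-structured fields, where sum-product evaluates the head in polynomial time. We do not analyze optimization or ODE discretization.

The estimator uses the class parameters, and the factor $n^{o(1)}$ depends on $p$ and decays slowly. We do not claim that $\varepsilon_n$ is optimal when $\beta<2rd/(d-2)$. The lower bound uses expanders, and we leave open whether $\sqrt{L/n}$ is necessary on a planar grid.

## Impact Statement

This is a mathematical study, and we foresee no direct societal risk from it.

## References

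Azangulov, I., Deligiannidis, G., and Rousseau, J. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

Chakraborty, S., Berthet, Q., and Bartlett, P. L. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.

Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Devroye, L., Mehrabian, A., and Reddad, T. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

Dobrushin, R. L. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.

Fan, J., Gu, Y., and Li, X. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. Preprint, 2025.

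Ghosal, S. and van der Vaart, A. W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 2001.

Gottwald, G. A., Liu, S., Marzouk, Y., Reich, S., and Tong, X. T. Localized diffusion models. Preprint, 2025.

Hu, F., Liu, G., Zhang, Y., and Gao, X. Local diffusion models and phases of data distributions. Preprint, 2025.

Kamb, M. and Ganguli, S. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.

Kim, Y., Denton, C., Hoang, L., and Rush, A. M. Structured attention networks. *ICLR*, 2017.

Külske, C. and Redig, F. Loss without recovery of Gibbsianness during diffusion of continuous spins. *Probability Theory and Related Fields*, 2006.

Kumar, S. and Deb, N. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.

Kumar, S., Wang, Y., and Lin, L. Flow matching is adaptive to manifold structures. arXiv:2602.22486, 2026.

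Kwon, H. K., Kim, D., Ohn, I., and Chae, M. Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783, 2025.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.

Mei, S. and Wu, Y. Deep networks as denoising algorithms: Sample-efficient learning of diffusion models in high-dimensional graphical models. arXiv:2309.11420, 2023.

Mézard, M. and Montanari, A. *Information, Physics, and Computation*. Oxford University Press, 2009.

Niles-Weed, J. and Berthet, Q. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 2022.

Oko, K., Akiyama, S., and Suzuki, T. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

Pi, S., Lu, M., Su, M., Wu, W., Hu, J. Y.-C., and Liu, H. Learning manifold data with flow matching. *ICML*, 2026.

Sipser, M. and Spielman, D. A. Expander codes. *IEEE Transactions on Information Theory*, 1996.

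Tang, R. and Yang, Y. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.

Vandermeulen, R. A., Tai, W. M., and Aragam, B. Dimension-independent rates for structured neural density estimation. *ICML*, 2025.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

Wu, J. and Cai, C. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.

# Supplementary Material

## A. Proof of Theorem 3.1

We first show that one layer of interactions is nearly of low rank. The exponent does not depend on the number of factors in the layer.

**Lemma A.1.** *Let $K(z,z')$ be a product of at most $m$ terms $e^{\phi_e}$, where $z$ and $z'$ are the tokens at two disjoint sets of sites. For every $\eta\in(0,1)$ we can write $K=K^\flat+K^\sharp$ with*
$$\mathrm{rank}\,K^\flat\le C_m\eta^{-2rp},\qquad |K^\sharp|\le\eta K\ \text{ entrywise}.$$

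*Proof.* Let $\psi_{e,s}$ be $e^{\phi_e}$ with the features of $z$ rounded to a $2^{-s}$-net of $\mathbb B$. Put $D_{e,0}=\psi_{e,0}$ and $D_{e,s}=\psi_{e,s}-\psi_{e,s-1}$. Since $\phi_e$ is bounded and Lipschitz,
$$e^{\phi_e}=\sum_{s\ge0}D_{e,s},\qquad |D_{e,s}|\le C2^{-s},\qquad \mathrm{rank}\,D_{e,s}\le C2^{srp}.$$
Expand the product over $e$, and let $K^\flat$ collect the terms with $\sum_es_e\le S$. Rank is submultiplicative under entrywise products, so
$$\mathrm{rank}\,K^\flat\le C^m(S+1)^m2^{Srp},\qquad |K^\sharp|\le C^m\sum_{s>S}(s+1)^m2^{-s}\le C_m2^{-2S/3}.$$
As $K\ge e^{-Bm}$, it suffices to take $2^S$ of order $C_m\eta^{-3/2}$. □

*Proof of Theorem 3.1.* Let $\mathcal G$ consist of the constant $1$ and the functions $v\mapsto e^{-|y-v|^2/2\sigma^2}$ with $|y|\le2$. For $g\in\mathcal G^L$ put
$$\mathcal Z(g)=\sum_zW(z)\prod_jg_j(v(z_j)).$$
Up to a fixed constant, $Q^\sigma(y)$ is a ratio $\mathcal Z(g)/\mathcal Z(1)$. We compress one site $i$ while changing every $\log\mathcal Z(g)$ by at most $7\delta$. The result is again a token field, so treating the sites in turn proves the theorem.

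**Step 1: Layers.** Let $S_h$ be the set of sites at graph distance $h$ from $i$. The ball $S_0\cup\dots\cup S_k$ has $b\le C_k$ sites. For $h<k$, let $K_h$ be the product of $e^{\phi_e}$ over the factors $e\subset S_h\cup S_{h+1}$ that meet $S_{h+1}$. Each factor contained in the ball occurs in exactly one $K_h$. Define
$$(\mathcal K_hF)(z_{S_h})=\sum_{z_{S_{h+1}}}K_h(z_{S_h},z_{S_{h+1}})\,F(z_{S_{h+1}})\prod_{j\in S_{h+1}}g_j(v(z_j))\,\nu_j(z_j).$$
Empty products equal one. Summing out the sites outside the ball leaves a positive function $F(z_{S_k})$, and
$$\mathcal Z(g)=\sum_{z_i}\nu_i(z_i)f_g(z_i),\qquad f_g=g_i\cdot\mathcal K_0\cdots\mathcal K_{k-1}F.$$
The function $f_g$ does not depend on $\nu_i$.

**Step 2: Polynomial likelihoods.** Taylor expansion of $e^{-u}$ on $[0,9/(2\sigma^2)]$ approximates each member of $\mathcal G$ on $\mathbb B$, to relative error $\delta/(2b)$, by a polynomial of degree at most $C_k(\sigma^{-2}+\log(1/\delta))$. Let $\Pi$ be the space of polynomials of that degree. Replace $g_j$ by its positive approximant at each site of the ball. This turns $f_g$ into $f_g'$, with $|f_g'-f_g|\le\delta f_g$.

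**Step 3: Multiplying the errors.** Apply Lemma A.1 with $\eta=\delta^{1/k}$ to each $K_h$, and split $\mathcal K_h=\mathcal K_h^\flat+\mathcal K_h^\sharp$ accordingly. Then
$$\mathcal K_0\cdots\mathcal K_{k-1}F=\sum_{h<k}\mathcal K_0^\sharp\cdots\mathcal K_{h-1}^\sharp\big[\mathcal K_h^\flat\mathcal K_{h+1}\cdots\mathcal K_{k-1}F\big]+\mathcal K_0^\sharp\cdots\mathcal K_{k-1}^\sharp F.$$
By positivity, the absolute value of the last term is at most $\eta^k=\delta$ times the left side.

The bracket lies in the column space of $K_h^\flat$, which does not depend on $g$. After multiplication by $g_i$, the $h$-th summand is multilinear in the bracket and in at most $b$ elements of $\Pi$. Hence there is a linear space $\mathcal V$ of functions of $z_i$, independent of $g$, with
$$\dim\mathcal V\le k(\dim\Pi)^b\,C_k\delta^{-2rp/k}\le M,$$
such that every $f_g$ satisfies $|f_g-\tilde f_g|\le3\delta f_g$ for some $\tilde f_g\in\mathcal V$.

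**Step 4: Moment matching.** Carathéodory's theorem for cones gives nonnegative weights $\tilde\nu_i$, on at most $\dim\mathcal V$ of the tokens, that integrate every function in $\mathcal V$ as $\nu_i$ does. Therefore
$$(1-3\delta)\sum\tilde\nu_if_g\le\sum\tilde\nu_i\tilde f_g=\sum\nu_i\tilde f_g\le(1+3\delta)\sum\nu_if_g,$$
and the same holds with $\nu_i$ and $\tilde\nu_i$ exchanged. Finally, $(1+3\delta)/(1-3\delta)\le e^{7\delta}$. □

## B. Proof of Theorem 3.2

**Part (a).** Given the other sites, the posterior weight of a token at site $j$ is
$$\nu_j(z_j)\,e^{-|y_j-v(z_j)|^2/2\sigma^2}$$
times a factor in $[e^{-B\Delta},e^{B\Delta}]$. Some background token lies within $2\sigma\ell$ of $y_j$, so the total weight is at least
$$e^{-B\Delta}(n|\Gamma|)^{-1}e^{-2\ell^2}\ge e^{-3\ell^2}.\tag{2}$$
Tokens farther than $\rho$ from $y_j$ have total weight at most $2e^{B\Delta}e^{-9\ell^2/2}$. A union bound over $L\le n$ sites proves (a).

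**A coupling.** Let $\mu$ be the posterior conditioned on $\max_j|V_j-y_j|\le\rho$. By (a), this conditioning has negligible effect. Under $\mu$, the features at each site lie in a set of diameter at most $2\rho+2/\ell\le8/\ell$. Changing one neighbor of $j$ therefore changes the conditional law at $j$ by at most $C/\ell$ in total variation. Put $\alpha=Cr\Delta/\ell$. For large $n$ we have $\alpha\le\ell^{-1/2}\le1/2$.

Suppose two laws on these restricted vocabularies have the same single-site conditional laws as $\mu$ at all sites of a set $S$. We claim that they have a coupling for which $a_j=\Pr(z_j\ne z_j')$ satisfies
$$a_j\le\frac C\ell\sum_{j'\sim j}a_{j'}\qquad(j\in S).\tag{3}$$
This is Dobrushin's argument. Start from any coupling. Repeatedly choose $j\in S$ uniformly and resample $(z_j,z_j')$ from an optimal coupling of the two conditional laws. Both marginals are preserved. A Cesàro limit is a stationary coupling, and stationarity gives (3).

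**Part (b).** Compare $\mu$ with the conditioned posterior of $Q^{[i]}$, taking for $S$ the sites at distance less than $R$ from $i$. Iterating (3) gives $a_i\le\alpha^R\le n^{-2}$. The two means at site $i$ thus differ by at most $2\rho n^{-2}$. Undoing the conditioning proves (b).

**Part (c).** Compare $\mu$ conditioned on two different tokens at site $i$, with $S=[L]\setminus\{i\}$. Summing (3) gives $\sum_ja_j\le1+\alpha\sum_ja_j$, so $\sum_ja_j\le2$. Each disagreement changes $f$ by at most $2\rho/L$. Hence $\mathbb E_\mu[f\mid z_i]$ has oscillation at most $4\rho/L$. Since $|V_i-y_i|\le\rho$, the covariance under $\mu$ has norm at most $4\rho^2/L$. Undoing the conditioning proves (c). □

## C. Proof of Theorem 4.1

We record two identities. The first is due to Verdú (2010).

**Lemma C.1.** *Let $P$ and $Q$ be laws on $\mathbb B^L$. For every $x\in\mathbb B^L$ and $\tau>0$,*
$$\int_\tau^\infty\mathbb E|m_Q(x+\sigma Z,\sigma)-x|^2\,\frac{d\sigma}{\sigma^3}=\mathrm{KL}\big(N(x,\tau^2I)\,\|\,Q^\tau\big).\tag{4}$$
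*For bounded $f$, the function $\Phi(\sigma)=\mathbb E_{y\sim P^\sigma}\mathbb E_Q[f(V)\mid y]$ satisfies*
$$\Phi'(\sigma)=-2\sigma^{-3}\,\mathbb E_{y\sim P^\sigma}\big\langle\mathrm{Cov}_Q(f(V),V\mid y),\ m_P-m_Q\big\rangle.\tag{5}$$

*Proof.* Put $s=\sigma^{-2}$ and $\xi_s=sx+\mathsf W_s$, where $\mathsf W$ is a Brownian motion. Then $\xi_s/s$ has the law of $x+\sigma Z$. Define
$$J_f(\xi,s)=\int f(v)\,e^{\langle\xi,v\rangle-s|v|^2/2}\,Q(dv).$$
It solves $\partial_sJ_f+\frac12\mathrm{tr}\nabla^2J_f=0$, and $\nabla\log J_1=m_Q$. Itô's formula gives
$$\frac{d}{ds}\mathbb E\log J_1(\xi_s,s)=\mathbb E\big[\langle m_Q,x\rangle-|m_Q|^2/2\big].$$
The divergence in (4) equals $s|x|^2/2-\mathbb E\log J_1(\xi_s,s)$ at $s=\tau^{-2}$. Integrating from $s=0$ proves (4).

The posterior mean $F=J_f/J_1$ satisfies $\nabla F=\mathrm{Cov}_Q(f(V),V\mid y)$ and
$$\partial_sF+\tfrac12\mathrm{tr}\nabla^2F+\langle m_Q,\nabla F\rangle=0.$$
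Hence $\frac d{ds}\mathbb EF(\xi_s,s)=\mathbb E\langle\nabla F,x-m_Q\rangle$. Averaging over $x\sim P$ and conditioning on $\xi_s$ proves (5). □

*Proof of Theorem 4.1.* Apply (4) to $Q$ and to $P$, subtract, and average over $x\sim P$. With (1), this gives
$$\int_0^T\frac{t}{1-t}\,\mathbb E_{P_t}|u_Q-u_P|^2dt=\mathrm{KL}(P^{\varepsilon_n}\|Q^{\varepsilon_n}).$$
Let $\pi_i$ round the support of $\nu_i$ to a $2/n$-net of at most $An^d$ of its own points. Let $Q^\circ$ have trainable weights $(\pi_i)_\#\nu_i$ and the interactions of $P$.

Rounding changes $\sum_e\phi_e$ by at most $CL/n$. Adding the background tokens at one site multiplies the total weight by at most $1+e^{2B\Delta}/n$. Therefore $Q^\circ\ge e^{-CL/n}\pi_\#P$ as measures. By joint convexity of the divergence,
$$\mathrm{KL}\big(P^{\varepsilon_n}\|(Q^\circ)^{\varepsilon_n}\big)\le\frac{CL}n+\frac{\mathbb E_P|x-\pi(x)|^2}{2\varepsilon_n^2}\le\frac{CL}{n}+\frac{2L}{n^2\varepsilon_n^2}\le\frac{C'L}n.\qquad\square$$

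## D. Proof of Theorem 4.2

By (1) and (4),
$$\widehat{\mathcal L}(Q)-\widehat{\mathcal L}(P)=\mathbb P_nG_Q+\lambda\,\mathbb P_nG_Q',\tag{6}$$
where
$$G_Q(x)=\mathbb E\log\frac{P^{\sigma_\star}}{Q^{\sigma_\star}}(x+\sigma_\star Z),\qquad G_Q'(x)=\int_{\varepsilon_n}^{\sigma_\star}\mathbb E\big[|m_Q-x|^2-|m_P-x|^2\big]\frac{d\sigma}\sigma.$$
In $G'_Q$ the denoisers are evaluated at $(x+\sigma Z,\sigma)$. We treat the two terms separately.

### D.1. High Noise

Write $H_Q^2=H^2(P^{\sigma_\star},Q^{\sigma_\star})$.

**Lemma D.1.** $\ \mathbb E\sup_{Q\in\Theta}\,[\,2H_Q^2-\mathbb P_nG_Q\,]\le n^{o(1)}L/n$.

*Proof.* Fix a large $k$ and apply Theorem 3.1 with $\sigma=\sigma_\star$ and $\delta=n^{-2}$. This leaves $M\le C_k\ell^{C_k}n^{4rp/k}$ tokens per site. Normalize the weights at each site to sum to one. The law is now determined by the factors, the token values, the weights, and a table of at most $M^r$ interaction values per factor.

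Round all these numbers to precision $\tau=e^{-\ell^5}$, rounding weights upward and keeping values in $\mathbb B$. Every function in $\mathcal G$ is at least $e^{-5\ell^4}$ on $\mathbb B$. Each $\log\mathcal Z(g)$ therefore changes by at most $CLM\tau e^{5\ell^4}$, which is negligible.

We obtain a family $\mathcal N$ of laws with $\log|\mathcal N|\le CLM^r\ell^5$. For every $Q\in\Theta$, some $Q'\in\mathcal N$ satisfies
$$|\log Q^{\sigma_\star}-\log Q'^{\sigma_\star}|\le C/n\quad\text{on }(2\mathbb B)^L.$$
The point $x+\sigma_\star Z$ leaves this set with negligible probability, and the log ratio is everywhere at most $\sigma_\star^{-2}\sum_j(2|y_j|+1)$ in absolute value. Cauchy–Schwarz then gives
$$\sup_{x\in\mathbb B^L}|G_Q(x)-G_{Q'}(x)|+|H_Q^2-H_{Q'}^2|\le C/n.$$

For fixed $Q'$, Jensen's inequality gives $\mathbb E_Pe^{-G_{Q'}/2}\le1-H_{Q'}^2\le e^{-H_{Q'}^2}$. By independence,
$$\mathbb E\exp\Big(\tfrac n2\big[2H_{Q'}^2-\mathbb P_nG_{Q'}\big]\Big)\le1.$$
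The expected maximum of the bracket over $\mathcal N$ is thus at most $2\log|\mathcal N|/n$. Since $k$ is arbitrary, the lemma follows. □

### D.2. Low Noise

In this subsection $\delta=\varepsilon_n^2\ge1/n$. Partition $[\varepsilon_n,\sigma_\star]$ into $O(\ell)$ intervals whose endpoints have ratio at most two.

**Lemma D.2** (Local Covering). *Fix a site $i$ and one such interval $I$, with right endpoint $\bar\sigma$. The class $\Theta$ splits into $N$ groups, with*
$$\log N\le n^{o(1)}\big(\bar\sigma^{-d}+\delta^{-rd/\beta}\big),$$
*such that any $Q,Q'$ in the same group satisfy $|m_{Q,i}-m_{Q',i}|\le n^{o(1)}\bar\sigma\delta$ for all $\sigma\in I$ and all regular $y$.*

*Proof.* **Step 1: The groups.** Put $a=\min\{\bar\sigma/\ell,\delta^{1/\beta}\}$. Fix cubic grids of sides $a$ and $\delta^{1/\beta}$. Group the fields by the following data on the ball of radius $R$ around $i$.

1. The labels of its sites and factors.
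2. At each site, the $a$-cubes that contain trainable tokens. For each such cube, with center $v_0$, we record the moments of $(v-v_0)/a$ up to degree $3\ell$ under the trainable weights in the cube, to precision $e^{-\ell^3}$.
3. At each site, the $\delta^{1/\beta}$-cubes that contain features. For each factor and each tuple of such cubes, we record the Taylor coefficients of $\phi_e$ of degree less than $\beta$ at the center, to precision $\delta$.

A $d$-set meets at most $Cs^{-d}$ cubes of side $s\le1$. There are at most $(3\ell)^p$ background features, and the ball has $n^{o(1)}$ sites. Each recorded number or label takes $O(\ell^3)$ bits. This proves the bound on $N$.

**Step 2: One site.** Let $Q,Q'$ be in the same group, and fix $\sigma\in I$ and a regular $y$. For a unit vector $u$, put $\psi=\langle u,v_i-y_i\rangle/\rho$.

Fix a site $j$ in the ball and put $g(v)=e^{-|y_j-v|^2/2\sigma^2}$. Let $F$ be a product of at most $\Delta$ terms $e^{\phi_e}$, viewed as a function of the feature at $j$ with the other features fixed. Let $\chi=1$, or $\chi=\psi$ if $j=i$. We claim that
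$$\Big|\int\chi Fg\,d(\nu_j-\nu_j')\Big|\le C\delta\int Fg\,d\nu_j.\tag{7}$$

The background tokens cancel on the left. By (2), the integral on the right is at least $e^{-3\ell^2}$. The $a$-cubes with centers farther than $2\rho$ from $y_j$ contribute at most $Cne^{-9\ell^2/2}$, which is smaller than $\delta e^{-3\ell^2}$.

On any other cube, $g(v)=g(v_0)e^{h}$, where $h$ is a quadratic polynomial in $(v-v_0)/a$ with bounded coefficients. This uses $\rho a/\sigma^2\le6$. Expand the exponential to order $\lceil\ell\rceil$, with error at most $1/n$. Expand $F$ to degree less than $\beta$, with error at most $Ca^\beta\le C\delta$. We obtain
$$\chi Fg=g(v_0)\,\big(q+O(\delta)\big),$$
where $q$ is a polynomial in $(v-v_0)/a$ of degree at most $3\ell$, whose coefficients have bounded absolute sum. The recorded moments, including that of degree zero, bound the contribution of this cube by
$$Cg(v_0)\big(e^{-\ell^3}+\delta\,\nu_j(\text{cube})\big).$$
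On the cube $g(v_0)\le CFg$, and there are only polynomially many cubes in $n$. Summing proves (7).

**Step 3: Hybrids.** Pass from $Q^{[i]}$ to $Q'^{[i]}$ inside the ball. First replace the interactions one at a time, and then the token measures one at a time. Sites outside the ball do not affect site $i$. Every hybrid belongs to $\Theta$, so its posterior has $\mathbb E|\psi|\le2$ by Theorem 3.2(a).

Replacing an interaction changes each log weight by $O(\delta)$. For a token measure, multiply (7) by the weights of the other sites and sum over their tokens. In both cases, the total posterior weight changes by a factor $1+O(\delta)$, and the weighted sum of $\psi$ changes by $O(\delta)$ times the total weight.

Thus $\mathbb E\psi$ changes by $O(\delta)$ in each of $n^{o(1)}$ steps. Since $u$ is arbitrary, Theorem 3.2(b) completes the proof. □

**Lemma D.3.** $\ \mathbb E\sup_{Q\in\Theta}\,[\,\tfrac L2\mathcal R(Q)-\mathbb P_nG_Q'\,]\le n^{o(1)}L\varepsilon_n^2$.

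*Proof.* The expression in brackets is a sum over sites $i$ and intervals $I$. It suffices to bound the expected supremum of each summand by $n^{o(1)}\delta$. Put $\bar\rho=3\bar\sigma\ell$.

Let $\bar m_Q$ and $\bar m_P$ be the projections of $m_{Q,i}$ and $m_{P,i}$ onto the ball of radius $6\sigma\ell$ around $y_i$. For $Q\in\Theta$, the projection does nothing at regular $y$. For $P$, we have $m_{P,i}-y_i=-\sigma\mathbb E[Z_i\mid y]$, and Jensen's inequality gives $\mathbb Ee^{|\mathbb E[Z_i\mid y]|^2/4}\le2^{p/2}$. The projections therefore change the expected supremum only negligibly. Define
$$\zeta_Q(x)=\int_I\mathbb E\big[|\bar m_Q-x_i|^2-|\bar m_P-x_i|^2\big]\frac{d\sigma}\sigma,\qquad D_Q=\int_I\mathbb E_{P^\sigma}|\bar m_Q-\bar m_P|^2\frac{d\sigma}\sigma.$$
Because $m_P$ is a conditional mean, $\mathbb E_P\zeta_Q-D_Q$ is negligible. Moreover $|\zeta_Q|\le C\bar\rho^2$, and Cauchy–Schwarz gives $\mathbb E_P\zeta_Q^2\le C\bar\rho^2D_Q$.

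Take $\theta=c/\bar\rho^2$ with $c$ small. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ yields
$$\mathbb E\exp\big(n\theta\,[\mathbb E_P\zeta_Q-D_Q/2-\mathbb P_n\zeta_Q]\big)\le1.$$
Apply this to one representative of each group in Lemma D.2. Within a group, $\zeta_Q$ and $D_Q$ vary by at most $n^{o(1)}\bar\sigma^2\delta$. Hence
$$\mathbb E\sup_Q\,[D_Q/2-\mathbb P_n\zeta_Q]\le n^{o(1)}\bar\sigma^2\Big(\delta+\frac{\bar\sigma^{-d}+\delta^{-rd/\beta}}n\Big).$$
By the definition of $\varepsilon_n$, we have $\bar\sigma^{2-d}/n\le\varepsilon_n^{2-d}/n\le\delta$ and $\delta^{-rd/\beta}/n\le\delta$. □

### D.3. Main Proof of Theorem 4.2

We have $w(t)\le t/(1-t)$ on $[0,T]$. The definition of $\widehat Q$ and Theorem 4.1 therefore give
$$\mathbb E[\widehat{\mathcal L}(\widehat Q)-\widehat{\mathcal L}(P)]\le\mathbb E[\widehat{\mathcal L}(Q^\circ)-\widehat{\mathcal L}(P)]+1/n\le CL/n.$$
Combining this with (6), Lemma D.1 and Lemma D.3,
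$$\mathbb E\Big[2H_{\widehat Q}^2+\frac{\lambda L}2\mathcal R(\widehat Q)\Big]\le n^{o(1)}\Big(\frac Ln+\lambda L\varepsilon_n^2\Big)=n^{o(1)}\frac Ln.$$
Both terms on the left are nonnegative, and $1/(\lambda n)=\varepsilon_n^2$. □

## E. Proof of Theorem 4.3

The next inequality replaces the usual Grönwall bound.

**Lemma E.1.** *For every law $P$ on $\mathbb B^L$ and every $Q\in\Theta$,*
$$\overline W_1(P,Q)\le2\,\mathrm{TV}(P^{\sigma_\star},Q^{\sigma_\star})+C\ell^{5/2}\sqrt{\mathcal R(Q)}+C\ell\varepsilon_n.$$

*Proof.* Let $f$ be 1-Lipschitz for $\mathsf c$ with $f(0)=0$, so that $|f|\le1$ on $\mathbb B^L$. Define $\Phi$ as in Lemma C.1. Averaging $\mathbb E_Q[f\mid y]$ over $Q^{\sigma_\star}$ gives $\mathbb E_Qf$. Hence
$$|\Phi(\sigma_\star)-\mathbb E_Qf|\le2\,\mathrm{TV}(P^{\sigma_\star},Q^{\sigma_\star}).$$
At level $\varepsilon_n$, Theorem 3.2(a) puts each patch of a posterior draw within $4\ell\varepsilon_n$ of the clean patch, except with negligible probability. Hence $|\Phi(\varepsilon_n)-\mathbb E_Pf|\le C\ell\varepsilon_n$.

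Finally, (5) and Theorem 3.2(c) give, up to a negligible term from irregular $y$,
$$|\Phi(\sigma_\star)-\Phi(\varepsilon_n)|\le90\ell^2\int_{\varepsilon_n}^{\sigma_\star}\frac1L\sum_i\mathbb E_{P^\sigma}|m_{P,i}-m_{Q,i}|\,\frac{d\sigma}\sigma\le C\ell^{5/2}\sqrt{\mathcal R(Q)}.$$
The last step is Cauchy–Schwarz. Kantorovich duality proves the lemma. □

*Proof of Theorem 4.3.* By Section 2.1, $\widehat P_t=\widehat Q_t$ and $\widehat P_1=\widehat Q$. Lemma E.1, Theorem 4.2 and Jensen's inequality give the first bound. For $t\le t_\star$, the laws $P_t$ and $\widehat Q_t$ arise from $P^{\sigma_\star}$ and $\widehat Q^{\sigma_\star}$ by scaling and adding independent noise. This cannot increase total variation, which gives the second bound. □

## F. Proof of Theorem 4.4

Draw $P$ from a prior, draw the data from $P$, and draw $P'$ independently from the posterior. The pairs $(\widehat P,P)$ and $(\widehat P,P')$ have the same law. Every estimator therefore satisfies
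$$2\,\mathbb E\,\overline W_1(\widehat P,P)\ge\mathbb E\,\overline W_1(P,P').\tag{8}$$
We use one prior for each term.

### F.1. The Term $n^{-1/d}$

Choose $8n$ points in a $d$-dimensional unit ball, at mutual distance at least $cn^{-1/d}$, and group them into $4n$ pairs. Independently at each site, select one point uniformly from each pair, and let $\nu_i$ be uniform on the selected points. Use no interactions.

At each site, the data miss at least $3n$ pairs. On each missed pair, $P$ and $P'$ select different points with probability $1/2$. Thus $\mathbb E\,\mathrm{TV}(\nu_i,\nu_i')\ge3/8$, and the right side of (8) is at least $c'n^{-1/d}$.

This proves the theorem for bounded $L$, so assume from now on that $L$ is large.

### F.2. The Term $\sqrt{L/n}$

We use the standard existence of expanders (Sipser & Spielman, 1996). There are absolute constants $D$ and $\gamma\in(0,1/4]$ with the following property. For every large even $N$, some bipartite graph with $N$ variables, $N/2$ checks and all degrees at most $D$ satisfies:

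> For every set $S$ of at most $\gamma N$ variables, at least $|S|$ checks have exactly one neighbor in $S$.

Take the largest even $N$ with $3N/2\le L$. Put $m=N/2$ and $\eta=\gamma/4$. Unused sites carry a fixed point mass.

**Step 1: A pairwise field.** Variable $a$ holds a sign $x_a$. Check $b$ holds signs $(s_{b,a})_{a\sim b}$ whose product is one. Let $\mathcal E$ count the edges with $s_{b,a}\ne x_a$, and let $P_\ast\propto e^{-J\mathcal E}$.

Encode these finite alphabets by points on a diameter of $\mathbb B$, using the endpoints for the variables. The interactions extend to smooth compactly supported functions with bounded Hölder norm. There are at most $e^{CN}$ configurations, and one of them has $\mathcal E=0$. For a large absolute constant $J$, therefore,
$$P_\ast(\mathcal E>\eta N)\le e^{-N}.$$

**Step 2: Clusters.** Call a configuration *good* if $\mathcal E\le\eta N$. Its variables then violate at most $\eta N$ parity checks. Suppose two good configurations differ on the variable set $S$. Each check with exactly one neighbor in $S$ is violated by one of the two. Hence either $|S|\le2\eta N$ or $|S|>\gamma N$.

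Since $4\eta=\gamma$, the first alternative is an equivalence relation. We call its classes clusters. Distinct clusters are at $\mathsf c$-distance at least $2\gamma N/L\ge\gamma$.

**Step 3: The prior.** The sign vectors that satisfy all checks form a linear code of dimension at least $m$. Choose a set $U$ of $m$ coordinates onto which the code projects surjectively. Multiplying $x_a$ and every $s_{b,a}$ by the $a$-th entry of a codeword preserves $P_\ast$. Hence $x_U$ is uniform on $\{\pm1\}^m$.

Let $\theta=1/(50\sqrt{\max\{n,m\}})$. For $\omega$ uniform on $\{\pm1\}^U$, define
$$dP_\omega=\prod_{a\in U}(1+\theta\omega_ax_a)\,dP_\ast.$$
Only the single-site measures change, so $P_\omega$ satisfies Assumption 2.1.

Let $\omega'$ be the posterior draw, and put $u=\omega-\omega'$. The likelihood factors over $a$, so the $u_a$ are independent, identically distributed and symmetric. Since $n\theta^2\le1/2500$, Pinsker's inequality shows that the Bayes error for $\omega_a$ is at least $1/4$. Thus $\Pr(|u_a|=2)\ge1/4$. Jensen's and Khintchine's inequalities give
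$$\mathbb E|\langle u,h\rangle|\ge|h|/4\qquad\text{for every }h\in\mathbb R^U.\tag{9}$$

**Step 4: A test function.** For a cluster $K$, put $h_K=\mathbb E_\ast[x_U\mid K]$. Two members of $K$ differ in at most $2\eta N\le m/4$ variables. Hence $\langle h_K,x_U\rangle\ge m/2$ for each member, and $|h_K|\ge\sqrt m/2$.

Set $f=\mathrm{sign}\langle u,h_K\rangle$ on each cluster $K$. By Step 2, $f$ extends to a $(2/\gamma)$-Lipschitz function with $|f|\le1$.

Expand the density of $P_\omega$ in the orthonormal monomials of $x_U$. The terms of degree at least two have squared norm
$$(1+\theta^2)^m-1-m\theta^2\le(m\theta^2)^2.$$
On the configurations that are not good, we use Cauchy–Schwarz and $|u|\le2\sqrt m$. Together these bounds give
$$\mathbb E_{P_\omega}f-\mathbb E_{P_{\omega'}}f\ge\theta\sum_KP_\ast(K)\,|\langle u,h_K\rangle|-2\theta\sqrt m\,e^{-N/2}-2m\theta^2.$$
Average over $u$, using (9) and $\theta\sqrt m\le1/50$. For large $N$,
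$$\frac2\gamma\,\mathbb E\,\overline W_1(P_\omega,P_{\omega'})\ge\theta\sqrt m\Big(\frac{1-e^{-N}}8-2e^{-N/2}-\frac1{25}\Big)\ge\frac{\theta\sqrt m}{16}.$$
The right side is at least $c\min\{1,\sqrt{L/n}\}$. Together with (8) and Section F.1, this proves the theorem. □
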